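\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Approximation Thresholds for the Optimal Portfolio Deleveraging Problem with Arbitrary Cross Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal portfolio deleveraging problem with linear cross impact and no restriction on the number of negative eigenvalues, the case left open by Luo et al.\ (2020). For fixed $\epsilon>0$, a randomized polynomial-time algorithm based on semidefinite programming computes $O(1/\epsilon)$ strategies. For one of them, the errors in equity and in the leverage constraint are, up to $\epsilon$-terms, at most
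\[
\kappa(\beta)=\beta(1-\beta)-\varphi(\Phi^{-1}(\beta))^2
\]
times the spectral widths of the corresponding cross terms. Here $\beta$ is the fraction of the portfolio sold by an optimal strategy, and $\varphi$ and $\Phi$ are the normal density and distribution function. Self impact and a fixed number of given factors do not enter the widths. If full liquidation leaves enough equity, the algorithm returns an exactly feasible strategy at an extra cost of second order in the impact. For $0.271\le\beta\le0.729$, it is NP-hard to improve the coefficient $\kappa(\beta)$, even for positive definite impact matrices with positive entries. For other $\beta$, it is NP-hard to go below $0.43\kappa(\beta)$. The algorithm extends Nesterov's error bound on the box to any fixed number of non-homogeneous, non-convex quadratic constraints, which are met within that bound, and linear constraints, which are met exactly.
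\end{abstract}

\section{Introduction}

An investor whose debt/equity ratio has risen above a prescribed bound must sell assets quickly. The sales move prices, and the permanent part of this impact also marks down the assets that are kept. The optimal portfolio deleveraging (OPD) problem asks for the sales that restore the bound with the least loss of equity.

\citet{Brown} solve this problem for diagonal impact matrices under a convexity assumption, which \citet{Chen} remove. Trades in one asset also move the prices of others \citep{Benz}, and \citet{Luo} therefore allow arbitrary impact matrices. Their model is a non-convex quadratic program with one quadratic constraint and a box constraint. Their branch-and-bound algorithm has a bound of order $\epsilon^{-r/2}$ on the number of convex subproblems, where $r$ is the dimension spanned by the negative eigenvectors of two quadratic forms. They close by asking whether effective global algorithms exist when $r$ is not small. This case is not exotic. If the permanent impact matrix is positive definite and the temporary one is less than half of it, then $r$ equals the number of assets.

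The general theory of quadratic programming does not answer the question. The algorithms of \citet{Vav}, \citet{LBLP} and \citet{DelPia} also need few negative eigenvalues. The semidefinite programming (SDP) bounds of \citet{Nes} and \citet{Ye} allow any inertia, but their side constraints involve only the squares of the variables, and the bounds of \citet{He} concern homogeneous constraints. As \citet{Luo} point out, the linear term in the leverage constraint rules out the results of Nesterov and Ye. Homogenization does not help. The linear term contains the cash raised, which is of the order of the portfolio value, while the equity at stake is only of the order of the impact cost. A useful error bound must not depend on the linear terms.

In this paper we obtain such a bound for all impact matrices, and show that it is the best possible for sales of intermediate size. Our contribution has two parts.

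First, we give an algorithm for the OPD problem that runs in polynomial time for fixed $\epsilon$, whatever the value of $r$ (Theorem~\ref{thm:opd}). Its leading error is $\kappa(\beta)$ times a spectral width of the cross impact. The strategy is exactly feasible if full liquidation leaves a sufficient equity cushion. The width vanishes when the matrices are given as diagonal plus fixed rank, and we then obtain an additive approximation scheme. Conversely, for $0.271\le\beta\le0.729$, any smaller coefficient is NP-hard to achieve (Theorem~\ref{thm:hard}). In this range, $\kappa(\beta)$ is thus the exact worst-case accuracy, per unit of width, that is attainable in polynomial time. Outside the range our two bounds differ by a factor of at most $1/0.43$.

Second, we prove a general result on quadratic systems over a box (Theorem~\ref{thm:system}). The error that \citet{Nes} guarantees for one quadratic form can be guaranteed, up to an $\epsilon$-term, for any fixed number of arbitrary quadratic functions at once. Their linear terms cost nothing, and a fixed number of linear constraints can be kept exactly. To our knowledge, neither this extension nor the curve $\kappa$ was known.

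Several ingredients come from earlier work. Rounding by Gaussian thresholds that preserve the marginals of a weakly correlated SDP solution is due to \citet{RT}, building on \citet{BRSt}. Related methods treat Max-Cut with several cardinality constraints \citep{Sticky} or several objectives \citep{BKKST}. These analyses compare non-negative local payoffs one at a time, which is not possible for a matrix of arbitrary signs. We instead split off the linear part of the rounding function, as \citet{Rietz} and \citet{AN} do for unbiased signs. The new step is a matrix inequality for unequal biases (Theorem~\ref{thm:round}), which rests on a convexity property of the Gaussian isoperimetric function. Our branching rule combines the minimum-norm argument of \citet{KKK} with a potential argument in the style of \citet{FK}. The lower bound starts from a theorem of \citet{BRS}, which builds on \citet{GRSW}, and uses a biased version of the projection in \citet{BGGLT}.

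Section~\ref{sec:model} states the model. Section~\ref{sec:round} presents the rounding method, and Section~\ref{sec:alg} builds the algorithm on it. Section~\ref{sec:hard} gives the lower bound, and Section~\ref{sec:concl} concludes. All proofs are in the e-companion that follows the references.

\section{Optimal Portfolio Deleveraging Problem}\label{sec:model}

In this section we recall the model of \citet{Luo}, define the quantities in which errors are measured, and pass to a more general quadratic system.

\subsection{Problem Formulation}

An investor holds $m$ assets, with holdings $x_0>0$, prices $p_0>0$, liability $l_0$ and equity $e_0=p_0^Tx_0-l_0>0$. The ratio $l_0/e_0$ exceeds a bound $\rho_1>0$. The temporary and permanent impact matrices $\Lambda$ and $\Gamma$ are arbitrary, with symmetric parts $\hat\Lambda$ and $\hat\Gamma$. The investor sells a fraction $u_i\in[0,1]$ of asset $i$ at a constant rate over a unit horizon. Put
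\[
X=\diag(x_0),\qquad Q_f=X(\hat\Lambda-\tfrac12\hat\Gamma)X,\qquad Q_g=X(\hat\Lambda+\tfrac12\hat\Gamma)X+\rho_1Q_f .
\]
If $e_1$ and $l_1$ denote the equity and the liability after trading, then
\begin{align*}
f(u)&:=e_0-e_1=u^TQ_fu+x_0^T\Gamma Xu,\\
g(u)&:=l_1-\rho_1e_1=u^TQ_gu+(\rho_1\Gamma^Tx_0-p_0)^TXu+l_0-\rho_1e_0 .
\end{align*}
The OPD problem is
\begin{equation}\label{P}
f^*=\min\{f(u):\ g(u)\le0,\ u\in[0,1]^m\}.\tag{$P$}
\end{equation}
The cost of full liquidation is $L:=f(\one)=x_0^T(\Lambda+\frac12\Gamma)x_0$, and
\[
g(\one)=-G,\qquad G:=(1+\rho_1)(e_0-L).
\]
We keep the standing assumption of \citet{Luo}, under which $u=\one$ is feasible.

\begin{assumption}\label{as}
$L<e_0$.
\end{assumption}

\subsection{Measuring the Cross Impact}

A \emph{weight vector} is a vector $w>0$ with $\one^Tw=1$. The main example is the vector of portfolio weights, $w_i=p_{0,i}x_{0,i}/p_0^Tx_0$. For this choice, $w^Tu$ is the fraction of the portfolio that is sold. Without price impact, reducing the leverage ratio from $\rho_0$ to $\rho_1$ requires $w^Tu=(\rho_0-\rho_1)/(1+\rho_0)$.

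\begin{definition}
The \emph{width} of a symmetric matrix $Q$ with respect to $w$ is
\[
\lambda_w(Q)=\min\{\lambda:\ 0\preceq Q-\Delta\preceq\lambda\diag(w)\text{ for some diagonal matrix }\Delta\}.
\]
\end{definition}

The width is the value of an SDP. It depends only on the off-diagonal entries of $Q$, and it vanishes exactly when $Q$ is diagonal. By SDP duality,
\begin{equation}\label{eq:W}
\inf_w\lambda_w(Q)=W(Q):=\max_R\langle Q,R\rangle-\min_R\langle Q,R\rangle,
\end{equation}
where $R$ ranges over the correlation matrices. This is the scale on which \citet{Nes} measures the error for an indefinite form.

\subsection{Reformulation as a Quadratic System}

Problem \eqref{P} can be solved by searching over the level of $f$. We therefore study the system
\begin{equation}\label{Q}
q_j(u):=u^TQ_ju+b_j^Tu+c_j\le0\quad(j=1,\dots,k),\qquad Au\le b_0,\qquad u\in[0,1]^m,\tag{$Q$}
\end{equation}
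where each $Q_j$ is symmetric and $A$ has rank at most $k$. With each $Q_j$ we are given a weight vector $w_j$, a symmetric matrix $F_j$ of rank at most $\ell$, and a diagonal matrix $D_j\succ0$ such that
\begin{equation}\label{eq:data}
-D_j\preceq Q_j\preceq D_j,\qquad -D_j\preceq F_j\preceq D_j .
\end{equation}
We write
\begin{equation}\label{eq:lN}
\lambda_j=\lambda_{w_j}(Q_j-F_j),\qquad N_j=\tr D_j .
\end{equation}
These data impose no restriction. The matrix $F_j$ represents market or sector factors and may be zero, and $D_j$ may be a multiple of the identity. Neither $\lambda_j$ nor $N_j$ involves the linear terms.

Like \citet{Luo}, we count convex subproblems. We follow the usual convention of treating SDP solutions, eigenvectors and Gaussian samples as exact, and our polynomial running times are meant in this sense.

\section{The MPR Method and Its Error}\label{sec:round}

In this section we describe a moment-preserving rounding (MPR) of the SDP relaxation of \eqref{Q} and bound its expected error.

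\subsection{The Error Curve}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $t\in[0,1]$, define
\[
s(t)=\sqrt{t(1-t)},\qquad J(t)=\varphi(\Phi^{-1}(t)),\qquad \kappa(t)=s(t)^2-J(t)^2,
\]
with $J(0)=J(1)=0$. Thus $\kappa(t)$ is the variance that remains when a Gaussian threshold indicator of mean $t$ is regressed on the underlying normal variable.

\begin{lemma}\label{lem:J}
\begin{enumerate}
\item[(i)] We have $0<J<s$ on $(0,1)$. The function $\kappa$ is concave and $1$-Lipschitz, and its maximum is $\kappa(\frac12)=\frac14(1-\frac2\pi)<0.091$.
\item[(ii)] Let $\beta\in(0,1)$ and $a=J(\beta)/s(\beta)$. There are $\alpha_0,\alpha_1\ge0$ such that
\[
s(t)-aJ(t)\le\alpha_0+\alpha_1s(t)\qquad\text{for all }t\in[0,1],
\]
with equality at $t=\beta$.
\end{enumerate}
\end{lemma}

Part (ii) will show that unequal biases across the assets do no more harm than one common bias.

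\subsection{The MPR Algorithm}

The SDP relaxation of \eqref{Q} is the compact convex set
\[
\mathcal S=\{(\mu,U):\ U\succeq\mu\mu^T,\ U_{ii}\le\mu_i\ \forall i,\ A\mu\le b_0,\ \langle Q_j,U\rangle+b_j^T\mu+c_j\le0\ \forall j\}.
\]
For $(\mu,U)\in\mathcal S$, put $C=U-\mu\mu^T$ and $\sigma_i=\sqrt{C_{ii}}$. Then $\mu\in[0,1]^m$ and $\sigma_i^2\le\mu_i(1-\mu_i)$.

\begin{algo}[MPR]\label{alg:mpr}\leavevmode
\begin{description}
\item[Input:] $(\mu,U)\in\mathcal S$.
\item[Step 1] Choose a correlation matrix $R$ with $C_{il}=\sigma_i\sigma_lR_{il}$, and draw $\xi\sim N(0,R)$.
\item[Step 2] If $\sigma_i=0$, set $\hat u_i=\mu_i$. Otherwise let $h_i=U_{ii}/\mu_i\in(0,1]$ and $t_i=\mu_i^2/U_{ii}\in(0,1)$. Set $\hat u_i=h_i$ if $\xi_i\ge-\Phi^{-1}(t_i)$, and $\hat u_i=0$ if not. Output $\hat u$.
\end{description}
\end{algo}

\begin{theorem}\label{thm:round}
The output of Algorithm~\ref{alg:mpr} lies in $[0,1]^m$ and satisfies $\E\hat u=\mu$ and $\E\hat u_i^2=U_{ii}$ for all $i$. Moreover, for every symmetric matrix $Q$ and every weight vector $w$,
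\[
\bigl|\E[\hat u^TQ\hat u]-\langle Q,U\rangle\bigr|\le\kappa(w^T\mu)\,\lambda_w(Q).
\]
\end{theorem}

By \eqref{eq:W} and Lemma~\ref{lem:J}(i), the error is at most $\frac14(1-\frac2\pi)W(Q)$. This is Nesterov's error, with the factor $\frac14$ coming from the change from $[-1,1]^m$ to $[0,1]^m$. Preserving the mean therefore costs nothing. The error is smaller when the sale is unbalanced, and it is at most proportional to the size of the sale, since $\kappa(t)\le t$.

\section{A Global Approximation Algorithm}\label{sec:alg}

Theorem~\ref{thm:round} controls expectations only, whereas one point has to satisfy all the constraints together. In this section we branch until the rounding is concentrated, and then restore the linear terms exactly. Define the weight vector $d$ by
\[
D=\diag(d)=\frac1k\sum_{j=1}^k\frac{D_j}{N_j},
\]
and let $\|u\|_D=\|D^{1/2}u\|_2$. Note that $\|u\|_D\le1$ on $[0,1]^m$.

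\subsection{Branching on Balls}

A node is a pair $(v,T)$ with $v\in\R^m$ and $T\le1$. It \emph{contains} $u$ if $\|D^{1/2}u-v\|_2^2\le T$. Let
\[
M_v(\mu,U)=D^{1/2}(U-\mu\mu^T)D^{1/2}+(D^{1/2}\mu-v)(D^{1/2}\mu-v)^T .
\]
This matrix is affine in $(\mu,U)$ and positive semidefinite on $\mathcal S$. The subproblem at the node is the SDP
\begin{equation}\label{eq:node}
\min\{\|M_v(\mu,U)\|_F:\ (\mu,U)\in\mathcal S,\ \tr M_v(\mu,U)\le T\}.
\end{equation}
Fix $\delta\in(0,1)$, and suppose that the optimal matrix $M$ has $\|M\|_F>\delta$. Take an orthonormal eigenbasis of $M$. For each of its vectors $e$ with eigenvalue at least $\delta^2/2$, create the two \emph{children} $(v\pm\delta e/\sqrt2,\ T-\delta^2/2)$.

\begin{lemma}\label{lem:tree}
If a node contains a solution $u^*$ of \eqref{Q}, then \eqref{eq:node} is feasible, and either $\|M\|_F\le\delta$ or some child contains $u^*$. The tree rooted at $(0,1)$ has at most $(4/\delta^2)^{2/\delta^2+2}$ nodes.
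\end{lemma}

The branching directions come from the solution of the relaxation rather than from the matrices $Q_j$. For this reason, the bound on the tree depends neither on $m$ nor on the inertia.

\subsection{Concentration and Exact Linear Terms}

If $\|M\|_F\le\delta$, then $\|D^{1/2}CD^{1/2}\|_F\le\delta$, because $0\preceq D^{1/2}CD^{1/2}\preceq M$. This makes the rounding concentrated.

\begin{lemma}\label{lem:conc}
Suppose that $\|D^{1/2}CD^{1/2}\|_F\le\delta$. Let $\mathcal G$ consist of at most $n$ functions on $[0,1]^m$ that are $1$-Lipschitz for $\|\cdot\|_D$. Then, for every $\tau\in(0,1)$,
\[
\E\max_{\psi\in\mathcal G}|\psi(\hat u)-\E\psi(\hat u)|\le2\tau+\tau^{-3}\sqrt{2\delta\ln(2n)} .
\]
\end{lemma}

Concentration alone would leave an error proportional to the linear terms. To remove it, let $B$ be the matrix whose rows are those of $A$ together with all $b_j^T$ and $w_j^T$, $j=1,\dots,k$. Its rank is at most $3k$. We solve the linear program
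\begin{equation}\label{eq:lp}
\min\Bigl\{\sum_id_i|u_i-\hat u_i|:\ Bu=B\mu,\ u\in[0,1]^m\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:lp}
For every $\tau\in(0,1)$ there is a set $\mathcal B_0\subseteq[-1,1]^m$, depending only on $B$, $d$ and $\tau$, with at most $\mathrm e(3k+1)(4\mathrm e/\tau)^{3k}$ elements, such that the value of \eqref{eq:lp} is at most
\[
\tau+\max_{z\in\mathcal B_0}z^TD(\hat u-\mu).
\]
\end{lemma}

This bound involves no condition number of $B$ and needs no Slater point.

\subsection{The MPRBB Algorithm}

We now combine MPR with the branch-and-bound tree.

\begin{algo}[MPRBB]\label{alg:bb}\leavevmode
\begin{description}
\item[Input:] System \eqref{Q}, the data in \eqref{eq:data}--\eqref{eq:lN}, and $\epsilon\in(0,1)$.
\item[Step 0] (Initialization) Start a list with the node $(0,1)$, and set
\[
\tau=\Bigl(\frac{\epsilon}{20k}\Bigr)^2,\qquad n=k+\mathrm e(3k+1)\Bigl(\frac{4\mathrm e}{\tau}\Bigr)^{3k},\qquad\delta=\frac{\tau^8}{2(\ell+1)\ln(2n)} .
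\]
\item[Step 1] (Branching) If the list is empty, report that \eqref{Q} is infeasible and stop. Otherwise remove a node and solve \eqref{eq:node}. If it is infeasible, repeat Step 1. If $\|M\|_F>\delta$, add the children to the list and repeat Step 1. If $\|M\|_F\le\delta$, go to Step 2 with the solution $(\mu,U)$.
\item[Step 2] (Rounding) Run MPR, and solve \eqref{eq:lp} to obtain $u$. Output $u$ if
\begin{equation}\label{eq:goal}
q_j(u)\le\kappa(w_j^Tu)\,\lambda_j+\epsilon N_j\qquad(j=1,\dots,k).
\end{equation}
Otherwise repeat Step 2.
\end{description}
\end{algo}

\begin{theorem}\label{thm:system}
Algorithm~\ref{alg:bb} either reports correctly that \eqref{Q} is infeasible, or outputs $u\in[0,1]^m$ satisfying $Au\le b_0$ and \eqref{eq:goal}. It solves at most $2^{\mathrm{poly}(k,\ell,1/\epsilon)}$ subproblems \eqref{eq:node}, independently of $m$, and at most two linear programs in expectation.
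\end{theorem}

\subsection{Application to Deleveraging}

Fix a weight vector $w$, an optimal strategy $u^*$ of \eqref{P}, and $\beta^*=w^Tu^*$. The algorithm does not need to know $\beta^*$. Attach data as in \eqref{eq:data} to $Q_f$ and $Q_g$, with the weight vector $w$ for both. Denote the quantities in \eqref{eq:lN} by $\lambda_f,N_f,\lambda_g,N_g$, and put
\[
E_f=(\kappa(\beta^*)+\epsilon)\lambda_f+\epsilon N_f,\qquad E_g=(\kappa(\beta^*)+\epsilon)\lambda_g+\epsilon N_g .
\]

\begin{theorem}\label{thm:opd}
Fix $\epsilon\in(0,1)$ and $\ell$, and let Assumption~\ref{as} hold. For arbitrary $\Lambda$ and $\Gamma$, the following can be computed in expected polynomial time.
\begin{enumerate}
\item[(i)] A list of at most $\lceil1/\epsilon\rceil$ points of $[0,1]^m$, one of which satisfies $f(u)\le f^*+E_f$ and $g(u)\le E_g$.
\item[(ii)] If $G>N_g$, a feasible strategy $u$ of \eqref{P} with
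\[
f(u)\le f^*+E_f+\omega E_g,\qquad\text{where }\ \omega=\frac{L-f^*+N_f}{G-N_g}.
\]
\end{enumerate}
\end{theorem}

The condition $G>N_g$ is a quantitative form of Assumption~\ref{as}, which says that $G>0$. The numerator of $\omega$ is of the order of the impact cost, and its denominator grows with the equity. Hence $\omega E_g$ is of second order in the impact. We record two consequences.

\begin{corollary}\label{cor:factor}
Suppose that $\hat\Lambda$ and $\hat\Gamma$ are each given as a diagonal matrix plus a symmetric matrix of fixed rank. Then the data can be chosen so that Theorem~\ref{thm:opd} holds with $E_f=\epsilon N_f$ and $E_g=\epsilon N_g$, even if all $m$ eigenvalues of $Q_f$ are negative.
\end{corollary}

\begin{corollary}\label{cor:pos}
Suppose that $\Lambda$ and $\Gamma$ are symmetric, positive semidefinite and entrywise non-negative, that $\Lambda+\frac12\Gamma$ has a positive diagonal, and that $e_0>2L$. Then one can compute in expected polynomial time a feasible strategy whose equity is within $0.091\,L\,e_0/(e_0-2L)$ of the optimum.
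\end{corollary}

In the setting of Corollary~\ref{cor:pos} with $L$ small compared with $e_0$, the investor thus gives up at most about nine percent of the cost of full liquidation.

\section{The Lower Bound}\label{sec:hard}

In this section we show that the coefficient $\kappa$ is forced by the problem and is not an artifact of the rounding. Let $\mathcal J$ be the least concave majorant of $J^2$ on $[0,1]$, and put $\underline\kappa(t)=t(1-t)-\mathcal J(t)$.

\begin{lemma}\label{lem:env}
We have $\underline\kappa=\kappa$ on $[0.271,0.729]$, and $\underline\kappa\ge0.43\,\kappa$ on $[0,1]$.
\end{lemma}

\begin{theorem}\label{thm:hard}
Fix rational numbers $\beta\in(0,1)$, $\rho_1>0$ and $\eta\in(0,\underline\kappa(\beta))$. It is NP-hard to find $u\in[0,1]^m$ with
\[
f(u)\le f^*+(\underline\kappa(\beta)-\eta)\,m\qquad\text{and}\qquad g(u)\le\lambda_g+N_g,
\]
even for instances of \eqref{P} with the following properties.
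\begin{enumerate}
\item[(i)] The matrices $\Lambda$ and $\Gamma$ are symmetric and positive definite, and have positive entries. All prices are equal, and $x_0=\one$.
\item[(ii)] With the portfolio weights and no factors, $\lambda_f\le N_f=m$ and $|\beta^*-\beta|\le\eta$.
\item[(iii)] $G>N_g$ and $\omega(\lambda_g+N_g)\le\eta m$.
\end{enumerate}
\end{theorem}

On these instances, Theorem~\ref{thm:opd}(ii) with $\epsilon=\eta$ gives a feasible strategy with error at most $(\kappa(\beta)+4\eta)m$. For $0.271\le\beta\le0.729$, an error of $(\kappa(\beta)-\eta)m$ is NP-hard to achieve. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm improves the coefficient in either part of Theorem~\ref{thm:opd} in this range. Taking $\beta=\frac12$ shows that the uniform constant $\frac14(1-\frac2\pi)$ is optimal as well. By (i), the difficulty does not come from asymmetry, hedging or price manipulation.

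\section{Conclusions}\label{sec:concl}

We have studied deleveraging with cross impact when the number of negative eigenvalues is unrestricted. For fixed $\epsilon$, self impact and a fixed number of given factors contribute only an $\epsilon$-term to the error. The remaining cross impact costs at most $\kappa(\beta)$ per unit of width. When between $27.1\%$ and $72.9\%$ of the portfolio is sold, it is NP-hard to do better in the worst case.

Two questions remain. We have not determined the exact coefficient outside this range, where it lies between $\underline\kappa(\beta)$ and $\kappa(\beta)$. Also, our bound on the tree is independent of $m$ but very large in $1/\epsilon$, and we make no claim about practical running times. When $r$ is small, the algorithm of \citet{Luo} reaches any accuracy and is preferable.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
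\begin{center}\Large\bf E-Companion: Proofs of Statements\end{center}

\section{Proofs in Section~\ref{sec:round}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:J}]
(i) Let $\theta=\Phi^{-1}(t)$, and let $\xi$ be standard normal. The indicator of $\{\xi\ge-\theta\}$ has variance $s(t)^2$ and covariance $J(t)$ with $\xi$. It is not an affine function of $\xi$, so $J(t)<s(t)$ by the Cauchy--Schwarz inequality. From $d\theta/dt=1/J$ and $J'=-\theta$ we obtain
\[
\kappa'(t)=1-2t+2\theta J(t),\qquad\kappa''(t)=-2\theta^2 .
\]
Thus $\kappa$ is concave, with $\kappa'(0+)=1$, $\kappa'(\frac12)=0$ and $\kappa'(1-)=-1$. This proves (i).

(ii) Both $s$ and $J$ are symmetric about $\frac12$, so we may assume $t,\beta\ge\frac12$. Put $z=2\Phi(\theta)-1$. As $\theta$ runs from $0$ to $\infty$, the quantity $s=\frac12\sqrt{1-z^2}$ decreases from $\frac12$ to $0$. Hence $J=\Psi(s)$ for a continuous function $\Psi$ on $[0,\frac12]$ with $\Psi(0)=0$. We claim that $\Psi$ is convex.

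Since $ds/d\theta=-z\varphi(\theta)/(2s)$ and $dJ/d\theta=-\theta\varphi(\theta)$, we have for $\theta>0$
\[
\Psi'(s)=\frac{2s\theta}{z}=\frac{\theta\sqrt{1-z^2}}{z},\qquad
\frac{d}{d\theta}\ln\Psi'(s)=\frac1\theta-\frac{2\varphi(\theta)}{z(1-z^2)} .
\]
The square $[-\theta,\theta]^2$ has Gaussian measure $z^2$ and contains the disk of radius $\theta$. Therefore $1-z^2\le\mathrm e^{-\theta^2/2}$. Also $z\le2\theta\varphi(0)$. Multiplying these bounds gives $z(1-z^2)\le2\theta\varphi(\theta)$. So $\Psi'$ is non-increasing in $\theta$, that is, non-decreasing in $s$, which proves the claim. At $s=\frac12$ the one-sided derivative is $\sqrt{\pi/2}$.

Let $s_0=s(\beta)$. The inequality $\Psi(s)\ge\Psi(s_0)+\Psi'(s_0)(s-s_0)$ gives the required bound, with equality at $t=\beta$, for
\[
\alpha_0=a\bigl(s_0\Psi'(s_0)-\Psi(s_0)\bigr),\qquad\alpha_1=1-a\Psi'(s_0).
\]
Taking $s=0$ shows that $\alpha_0\ge0$. For $\theta=\Phi^{-1}(\beta)>0$ we have $a\Psi'(s_0)=2\theta\varphi(\theta)/z\le1$, because $z=2\int_0^\theta\varphi\ge2\theta\varphi(\theta)$. For $\beta=\frac12$ we have $a\Psi'(s_0)=1$. Hence $\alpha_1\ge0$.
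\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:round}]
If $\sigma_i>0$, then $\hat u_i=h_i$ with probability $t_i$. Thus $\E\hat u_i=h_it_i=\mu_i$ and $\E\hat u_i^2=h_i^2t_i=U_{ii}$. The same identities are clear if $\sigma_i=0$. Let $\hat C$ be the covariance matrix of $\hat u$. We must bound $|\langle Q,\hat C-C\rangle|$, and $\hat C-C$ has zero diagonal.

Put $\beta=w^T\mu$. If $\beta\in\{0,1\}$, then $C=\hat C=0$. Otherwise take $a\in(0,1)$, $\alpha_0$ and $\alpha_1$ from Lemma~\ref{lem:J}.

Let $\gamma_i=\E[\hat u_i\xi_i]$. If $\sigma_i>0$, then $\sigma_i=h_is(t_i)$ and $\gamma_i=h_iJ(t_i)$. If $\sigma_i=0$, then $\gamma_i=0$. Since $h_i\le1$ and $\alpha_0\ge0$, Lemma~\ref{lem:J} gives in both cases
\begin{equation}\label{eq:coord}
0\le\sigma_i-a\gamma_i\le\alpha_0+\alpha_1\sigma_i .
\end{equation}

The residual $\zeta_i=\hat u_i-\mu_i-\gamma_i\xi_i$ is a function of $\xi_i$, and $\E[\xi_l\mid\xi_i]=R_{il}\xi_i$. Hence $\E[\zeta_i\xi_l]=R_{il}\E[\zeta_i\xi_i]=0$ for all $i$ and $l$. With $\circ$ denoting the entrywise product, it follows that
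\[
\hat C=(\gamma\gamma^T)\circ R+\E[\zeta\zeta^T],\qquad C=(\sigma\sigma^T)\circ R .
\]
Define $y=(\sigma-a\gamma)/\sqrt{1-a^2}$ and $z=(\gamma-a\sigma)/\sqrt{1-a^2}$. Expanding shows that $\sigma\sigma^T-\gamma\gamma^T=yy^T-zz^T$. Therefore
\[
\hat C-C=Z-Y,\qquad Y=(yy^T)\circ R\succeq0,\qquad Z=(zz^T)\circ R+\E[\zeta\zeta^T]\succeq0 .
\]
As the diagonal of $\hat C-C$ vanishes, $Z_{ii}=Y_{ii}=y_i^2$.

Choose a diagonal $\Delta$ with $0\preceq Q-\Delta\preceq\lambda_w(Q)\diag(w)$. Then
\[
\langle Q,\hat C-C\rangle=\langle Q-\Delta,Z\rangle-\langle Q-\Delta,Y\rangle,
\]
and both inner products on the right lie in $[0,\lambda_w(Q)\sum_iw_iy_i^2]$. It remains to show that $\sum_iw_iy_i^2\le\kappa(\beta)$. By concavity, $\sum_iw_i\sigma_i^2\le\sum_iw_i\mu_i(1-\mu_i)\le s(\beta)^2$. Using \eqref{eq:coord}, Minkowski's inequality and the equality case of Lemma~\ref{lem:J}(ii), we conclude that
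\[
\sum_iw_iy_i^2\le\frac{(\alpha_0+\alpha_1s(\beta))^2}{1-a^2}=\frac{(s(\beta)-aJ(\beta))^2}{1-a^2}=(1-a^2)s(\beta)^2=\kappa(\beta).\qedhere
\]
\end{proof}

\section{Proofs in Section~\ref{sec:alg}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tree}]
Let $z=D^{1/2}u^*-v$, so that $\|z\|_2^2\le T\le1$. The pair $(u^*,u^*u^{*T})$ is feasible in \eqref{eq:node}, and its matrix is $zz^T$. The feasible matrices form a convex set, and $M$ is its point of least norm. Hence $\langle M,zz^T-M\rangle\ge0$.

Suppose that $\|M\|_F>\delta$. Then $z^TMz>\delta^2$. The eigenvalues of $M$ below $\delta^2/2$ contribute at most $\delta^2/2$ to $z^TMz$, and the other eigenvalues sum to at most $\tr M\le1$. So one of the branching vectors $e$ has $|e^Tz|>\delta/\sqrt2$. For the appropriate sign,
\[
\|z\mp\delta e/\sqrt2\|_2^2=\|z\|_2^2-\sqrt2\,\delta|e^Tz|+\delta^2/2\le T-\delta^2/2 .
\]
Thus a child contains $u^*$.

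Since $\tr M\le1$, a node has at most $4/\delta^2$ children. A node with $T<0$ is infeasible, so the depth is at most $2/\delta^2+1$. The bound on the number of nodes follows.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:conc}]
We compare $\hat u$ with a smoothed vector $\tilde u\in[0,1]^m$. If $\sigma_i\le\tau$, let $\tilde u_i=\mu_i$. If $\sigma_i>\tau$, regard $\hat u_i$ as a step function of $\sigma_i\xi_i$, with one jump of height at most $1$. Obtain $\tilde u_i$ by replacing the jump with a linear piece on an interval of length $\tau^3$. The variable $\sigma_i\xi_i$ falls in this interval with probability at most $\tau^3/(\sqrt{2\pi}\sigma_i)\le\tau^2$. In both cases $\E(\hat u_i-\tilde u_i)^2\le\tau^2$, and so $\E\|\hat u-\tilde u\|_D\le\tau$. Replacing $\hat u$ by $\tilde u$ therefore changes the left side of the claimed inequality by at most $2\tau$.

The vector $(\sigma_i\xi_i)_i$ has the law of $C^{1/2}\xi'$ with $\xi'\sim N(0,I)$, and the spectral norm of $D^{1/2}C^{1/2}$ is at most $\sqrt\delta$. Hence each $\psi(\tilde u)$ is a $\tau^{-3}\sqrt\delta$-Lipschitz function of $\xi'$. By Gaussian concentration, the variables $\pm(\psi(\tilde u)-\E\psi(\tilde u))$ are sub-Gaussian with variance factor $\tau^{-6}\delta$. There are at most $2n$ of them, so their expected maximum is at most $\tau^{-3}\sqrt{2\delta\ln(2n)}$ \citep[Theorem~5.5 and Section~2.5]{BLM}.
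\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:lp}]
The point $\mu$ is feasible in \eqref{eq:lp}. By linear programming duality, there is a vector $b$ in the row space of $B$ such that the value equals
\[
\sum_i\ \min_{0\le u_i\le1}\bigl\{d_i|u_i-\hat u_i|+b_i(u_i-\mu_i)\bigr\}.
\]
Let $z_i$ be the projection of $b_i/d_i$ onto $[-1,1]$. The $i$th minimum is at most $d_iz_i(\hat u_i-\mu_i)$, as the following choices show.
\begin{itemize}
\item If $|b_i|\le d_i$, take $u_i=\hat u_i$.
\item If $b_i>d_i$, take $u_i=0$. This gives $d_i\hat u_i-b_i\mu_i\le d_i(\hat u_i-\mu_i)$.
\item If $b_i<-d_i$, take $u_i=1$. This gives $d_i(1-\hat u_i)+b_i(1-\mu_i)\le-d_i(\hat u_i-\mu_i)$.
\end{itemize}
So the value is at most $z^TD(\hat u-\mu)$.

Let $\mathcal B$ be the set of all vectors $z$ obtained in this way from the row space of $B$, viewed as functions on $\{1,\dots,m\}$. It arises by applying one non-decreasing function to a linear space of dimension at most $3k$. Its pseudo-dimension is therefore at most $3k$ \citep[Chapter~11]{AB}. \citet{Hau} shows that a class of $[0,1]$-valued functions of pseudo-dimension $p$ has, for every probability measure, an $L^1$-net of radius $\tau'\le1$ with at most $\mathrm e(p+1)(2\mathrm e/\tau')^p$ elements. We apply this to $(1+\mathcal B)/2$ with the measure $d$ and $\tau'=\tau/2$. It yields a set $\mathcal B_0$ of the stated size such that every $z\in\mathcal B$ has $\sum_id_i|z_i-z_i'|\le\tau$ for some $z'\in\mathcal B_0$. Since $|\hat u_i-\mu_i|\le1$, the lemma follows.
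\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:system}]
The root contains all of $[0,1]^m$. If \eqref{Q} has a solution, then Lemma~\ref{lem:tree} shows that the list holds a node containing it until Step 2 is reached. A report of infeasibility is therefore correct. The number of nodes is as claimed, since $1/\delta$ is bounded by a polynomial in $k$, $\ell$ and $1/\epsilon$. Every solution of \eqref{eq:lp} has $Au=A\mu\le b_0$. It remains to show that each trial of Step 2 succeeds with probability at least $\frac12$.

We first bound the expected error. Expand $\hat u_i-\mu_i$ in the normalized Hermite polynomials of $\xi_i$, with coefficients $\nu_{ip}$, $p\ge1$. Then $\sum_p\nu_{ip}^2=\sigma_i^2$ and $\hat C_{il}=\sum_p\nu_{ip}\nu_{lp}R_{il}^p$. Thus $|\hat C_{il}|\le\sigma_i\sigma_l|R_{il}|=|C_{il}|$, and $\|D^{1/2}(\hat C-C)D^{1/2}\|_F\le2\delta$. Since $D_j\preceq kN_jD$, the matrix $D^{-1/2}F_jD^{-1/2}$ has spectral norm at most $kN_j$, and its rank is at most $\ell$. Hence
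\[
|\langle F_j,\hat C-C\rangle|\le2\delta\sqrt\ell\,kN_j\le\tau kN_j .
\]
Applying Theorem~\ref{thm:round} to $Q_j-F_j$, we obtain
\begin{equation}\label{eq:mean}
\E[\hat u^TQ_j\hat u]\le\langle Q_j,U\rangle+\kappa(w_j^T\mu)\lambda_j+\tau kN_j .
\end{equation}

Next, let $\mathcal G$ consist of the functions $u\mapsto z^TDu$ for $z\in\mathcal B_0$ and the functions $\psi_j(u)=u^TQ_ju/(2kN_j)$. All of them are $1$-Lipschitz for $\|\cdot\|_D$ on $[0,1]^m$. For $\psi_j$ this follows from
\[
|(u-u')^TQ_j(u+u')|\le kN_j\|u-u'\|_D\|u+u'\|_D .
\]
By Lemma~\ref{lem:conc} and the choice of $\delta$, the largest deviation over $\mathcal G$ has expectation at most $3\tau$. With probability at least $\frac12$ it is at most $6\tau$.

On this event, Lemma~\ref{lem:lp} gives $\|u-\hat u\|_D^2\le\sum_id_i|u_i-\hat u_i|\le7\tau$. Therefore
\[
u^TQ_ju\le\E[\hat u^TQ_j\hat u]+2kN_j(6\tau+\sqrt{7\tau}).
\]
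We combine this with \eqref{eq:mean}, the identities $b_j^Tu=b_j^T\mu$ and $w_j^Tu=w_j^T\mu$, and $(\mu,U)\in\mathcal S$. The result is
\[
q_j(u)\le\kappa(w_j^Tu)\lambda_j+kN_j(13\tau+2\sqrt{7\tau}).
\]
The last term is at most $20kN_j\sqrt\tau=\epsilon N_j$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:opd}]
(i) Cover $[0,1]$ by $\lceil1/\epsilon\rceil$ closed intervals $\mathcal I$ of length at most $\epsilon$. For each interval and a level $\bar f$, consider the system
\[
f(u)-\bar f\le0,\qquad g(u)\le0,\qquad w^Tu\in\mathcal I,\qquad u\in[0,1]^m .
\]
We run Algorithm~\ref{alg:bb} on it with $k=2$ and tolerance $\epsilon/2$. On the box, $|f|\le f_{\max}:=N_f+\|X\Gamma^Tx_0\|_1$. If the algorithm reports infeasibility at the level $f_{\max}$, we discard $\mathcal I$. Otherwise we bisect $[-2f_{\max},f_{\max}]$, keeping a lower level at which the system is infeasible and an upper level at which the algorithm returned a point. We stop when the levels differ by at most $\epsilon N_f/2$, and put the point of the upper level on the list. This takes $O(\log(2f_{\max}/(\epsilon N_f)))$ runs.

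An interval containing $\beta^*$ is not discarded, and its lower level stays below $f^*$. Its final upper level is thus at most $f^*+\epsilon N_f/2$. Its point $u$ has $\kappa(w^Tu)\le\kappa(\beta^*)+\epsilon$ by Lemma~\ref{lem:J}(i). Now \eqref{eq:goal} gives $f(u)\le f^*+E_f$ and $g(u)\le E_g$.

(ii) For each listed point $u$, put
\[
g_+=\max\{g(u),0\},\qquad t=\frac{g_+}{g_++G-N_g},\qquad u_t=(1-t)u+t\one .
\]
A quadratic function $q$ with matrix $Q$ satisfies
\[
q(u_t)=(1-t)q(u)+tq(\one)-t(1-t)(\one-u)^TQ(\one-u).
\]
By \eqref{eq:data}, $|(\one-u)^TQ_g(\one-u)|\le N_g$, and likewise for $f$. Hence $g(u_t)\le(1-t)g_+-t(G-N_g)=0$, so every $u_t$ is feasible. We return the one with the least loss. For the point identified in (i), $t\le E_g/(G-N_g)$. Since $L\ge f^*$,
\[
f(u_t)-f^*\le(1-t)E_f+t(L-f^*+N_f)\le E_f+\omega E_g .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:factor}]
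Each of $Q_f$ and $Q_g$ is a diagonal matrix plus a known matrix of fixed rank. Taking the latter as the factor matrix gives $\lambda_f=\lambda_g=0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:pos}]
A symmetric non-negative matrix is dominated, in the semidefinite order, by the diagonal matrix of its row sums. Hence
\[
0\preceq X\Lambda X\preceq S_1:=\diag(X\Lambda x_0),\qquad0\preceq\tfrac12X\Gamma X\preceq S_2:=\tfrac12\diag(X\Gamma x_0).
\]
Define the weight vector $w$ by $S_1+S_2=L\diag(w)$. A combination of $X\Lambda X$ and $\frac12X\Gamma X$ with coefficients in $[-c,c]$ has width at most $cL$ and lies between $\pm cL\diag(w)$. The coefficients are $(1,-1)$ for $Q_f$ and $(1+\rho_1,1-\rho_1)$ for $Q_g$. Without factors we may thus take $\lambda_f\le N_f=L$ and $\lambda_g\le N_g=(1+\rho_1)L$.

Then $G-N_g=(1+\rho_1)(e_0-2L)>0$. Moreover $f(u)=u^TX\Lambda Xu+(\one-u/2)^TX\Gamma Xu\ge0$ on the box, so $\omega\le2L/(G-N_g)$. The error in Theorem~\ref{thm:opd}(ii) is therefore at most
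\[
(\kappa(\beta^*)+2\epsilon)\,L\Bigl(1+\frac{2L}{e_0-2L}\Bigr).
\]
It remains to fix $\epsilon$ with $\kappa(\frac12)+2\epsilon\le0.091$.
\end{proof}

\section{Proofs in Section~\ref{sec:hard}}

\begin{proof}[\bf Proof of Lemma~\ref{lem:env}]
By symmetry it suffices to consider $\beta\le\frac12$. With $\theta=\Phi^{-1}(t)$ we have $(J^2)'=-2\theta J$ and $(J^2)''=2(\theta^2-1)$. So $J^2$ is concave on $\mathcal I=[\Phi(-1),\Phi(1)]$ and convex on each of the two remaining intervals. For $\beta\in\mathcal I$, the tangent at $\beta$ lies above $J^2$ on $\mathcal I$. By convexity, it lies above $J^2$ on all of $[0,1]$ if it is non-negative at $0$ and at $1$.

For $\beta\le\frac12$ the slope is non-negative, so only the value at $0$ matters. With $\theta=\Phi^{-1}(\beta)$, this value is $\varphi(\theta)(\varphi(\theta)+2\theta\Phi(\theta))$. It is non-decreasing on $\mathcal I$, since its derivative in $\beta$ is $-\beta(J^2)''(\beta)$. To five decimals,
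\[
\Phi(-0.62)=0.26763,\quad\varphi(0.62)=0.32918,\quad\Phi(-0.61)=0.27093,\quad\varphi(0.61)=0.33121 .
\]
The value at $0$ is thus negative for $\theta=-0.62$ and positive for $\theta=-0.61$. It vanishes at some $\beta_0=\Phi(\theta_0)<0.271$ with $-0.62<\theta_0<-0.61$. Hence $\mathcal J=J^2$ on $[\beta_0,\frac12]$.

The tangent at $\beta_0$ passes through the origin and has slope $2|\theta_0|\varphi(\theta_0)\le1.24\,\varphi(0.62)<0.41$. For $\beta\le\beta_0$ we conclude that
\[
\underline\kappa(\beta)\ge\beta(0.59-\beta)\ge0.43\,\beta(1-\beta)\ge0.43\,\kappa(\beta).\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:hard} uses two published results. The first is the reduction in Section~3 of \citet{BRS}, over the real field, applied to the identity map from $\ell_2^n$ to $\ell_\infty^n$. The two cases below are the proof of their Lemma~3.2 and their Lemma~3.3. We write $\E_v$ for the average over $v\in V$.

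\begin{lemma}[\citealp{BRS}]\label{lem:brs}
For every $\eta'>0$ there is an integer $n$ with the following property. Given a finite set $V$ and a subspace $\mathcal H\subseteq(\R^n)^V$ described by rational linear equations, it is NP-hard to distinguish between two cases.
\begin{description}
\item[\rm YES:] Some $b\in\mathcal H$ has every block $b_v$ equal to a standard unit vector.
\item[\rm NO:] Every $b\in\mathcal H$ satisfies $\E_v\|b_v\|_\infty\le\eta'(\E_v\|b_v\|_2^2)^{1/2}$.
\end{description}
\end{lemma}

The second is the mean central limit theorem \citep{Gold}. If $Y_1,\dots,Y_n$ are independent and centered, with total variance $1$, then $\sum_iY_i$ can be coupled with a standard normal $\xi$ so that $\E|\sum_iY_i-\xi|\le\sum_i\E|Y_i|^3$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:hard}]
Write $s=s(\beta)$. Choose $\eta'>0$ with
\[
\bigl(\sqrt{\mathcal J(\beta)}+\eta'/s\bigr)^2\le\mathcal J(\beta)+\eta/4,
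\]
and take an instance from Lemma~\ref{lem:brs}.

\emph{Step 1: a projection matrix.} Let $\Omega$ be a fixed finite set, with the uniform measure, that has a subset of measure $\beta$. Let $\chi$ be the indicator of this subset minus $\beta$. Then $\chi$ is centered, has variance $s^2$, and satisfies $|\chi|\le1$. Index the assets by the pairs $(v,z)\in V\times\Omega^n$, so that $m=|V||\Omega|^n$. For $b\in\mathcal H$, put
\[
h_b(v,z)=\sum_{i=1}^nb_v(i)\chi(z_i).
\]
Let $\Pi$ be the orthogonal projection of $\R^m$ onto $\{h_b:b\in\mathcal H\}$. It is rational and computable in polynomial time, and $\Pi\one=0$. Write $\bar u=\one^Tu/m$.

In the YES case, the vector $b$ of Lemma~\ref{lem:brs} gives $u=\beta\one+h_b\in\{0,1\}^m$ with
\begin{equation}\label{eq:yes}
\bar u=\beta,\qquad u^T\Pi u=\beta(1-\beta)m .
\end{equation}
We claim that in the NO case
\begin{equation}\label{eq:no}
u^T\Pi u\le(\mathcal J(\beta)+\eta/4)\,m\qquad\text{for all }u\in[0,1]^m\text{ with }\bar u=\beta .
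\end{equation}
We may assume $\mathcal H\ne\{0\}$. Since $\E_{v,z}h_b^2=s^2\E_v\|b_v\|_2^2$, there is $b\in\mathcal H$ with
\[
\E_v\|b_v\|_2^2=1,\qquad(u^T\Pi u/m)^{1/2}=\E_{v,z}[u\,h_b/s].
\]
Fix $v$, and let $t_v=\E_zu(v,z)$. The variable $h_b(v,\cdot)/s$ is a sum of independent centered terms bounded by $\|b_v\|_\infty/s$, with total variance $\|b_v\|_2^2$. By the mean central limit theorem, it can be coupled with $\|b_v\|_2\,\xi$ at $L^1$-distance at most $\|b_v\|_\infty/s$. Among $[0,1]$-valued variables of mean $t_v$, the covariance with $\xi$ is largest for the indicator of an upper tail, where it equals $J(t_v)$. Hence
\[
\E_z[u\,h_b/s]\le\|b_v\|_2J(t_v)+\|b_v\|_\infty/s .
\]
We average over $v$ and use $\E_vt_v=\beta$. The Cauchy--Schwarz and Jensen inequalities give
\[
(u^T\Pi u/m)^{1/2}\le(\E_vJ(t_v)^2)^{1/2}+\eta'/s\le\sqrt{\mathcal J(\beta)}+\eta'/s .
\]
This proves \eqref{eq:no}.

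\emph{Step 2: the market.} Let $x_0=\one$ and
\[
\Lambda=I+2\one\one^T,\qquad\Gamma=2(\Lambda+\Pi),\qquad c=4m+2 .
\]
Both matrices are positive definite, and their entries are positive because $|\Pi_{il}|\le1$. We have
\[
Q_f=-\Pi,\qquad Q_g=2\Lambda+(1-\rho_1)\Pi,\qquad f(u)=cm\bar u-u^T\Pi u .
\]
Take $w=\one/m$, no factors, $D_f=I$ and $D_g=(c+1+\rho_1)I$. Then \eqref{eq:data} holds, $\lambda_f\le N_f=m$, and $\lambda_g\le2N_g$. Put $H=N_g+\rho_1cm$. Choose an integer $p$, polynomially bounded in $m$, so large that
\begin{equation}\label{eq:p}
\beta pm>H,\qquad\zeta:=\frac{5H}{pm}\le\frac{\eta}{8c},\qquad(1-\beta)pm-N_g\ge\frac{3(c+1)N_g}{\eta}.
\end{equation}
Set
\[
p_0=p\one,\qquad e_0=\frac{(1-\beta)pm+H}{1+\rho_1},\qquad l_0=pm-e_0 .
\]
Then $w$ is the vector of portfolio weights, and $l_0-\rho_1e_0=\beta pm-H>0$. Since $|u^TQ_gu+\rho_1cm\bar u|\le H$ on the box,
\begin{equation}\label{eq:g}
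pm(\beta-\bar u)-2H\le g(u)\le pm(\beta-\bar u).
\end{equation}
Thus every $u$ with $\bar u\ge\beta$ is feasible. Conversely, $\lambda_g+N_g\le3H$, so $g(u)\le\lambda_g+N_g$ implies $\bar u\ge\beta-\zeta$.

On the box, $|(\Pi u)_i|\le\sqrt m$, so all partial derivatives of $f$ lie in $(0,2c]$. Hence $f^*\ge0$, and no point with $\bar u>\beta$ is optimal. This gives $\beta-\zeta\le\beta^*\le\beta$. Also $L=cm$, and $G\ge(1-\beta)pm>N_g$ by \eqref{eq:g} and \eqref{eq:p}. Therefore
\[
\omega(\lambda_g+N_g)\le\frac{(c+1)m\cdot3N_g}{(1-\beta)pm-N_g}\le\eta m .
\]
So Assumption~\ref{as} and properties (i)--(iii) hold.

\emph{Step 3: the gap.} Let $u$ satisfy the two inequalities in the theorem. In the YES case, \eqref{eq:yes} gives $f^*\le(c\beta-\beta(1-\beta))m$, and so
\[
f(u)\le(c\beta-\mathcal J(\beta)-\eta)\,m .
\]
In the NO case, we move $u$ to a point $u'$ of the box with $\bar u'=\beta$, by only lowering or only raising coordinates. Lowering decreases $f$. Raising increases $f$ by at most $2cm\zeta\le\eta m/4$, since $\bar u\ge\beta-\zeta$. By \eqref{eq:no},
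\[
f(u)\ge f(u')-\eta m/4\ge(c\beta-\mathcal J(\beta)-\eta/2)\,m .
\]
The value $f(u)$ therefore distinguishes the two cases of Lemma~\ref{lem:brs}.
\end{proof}

\end{document}
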